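# Optimal Sequential Correlated Equilibria in Extensive-Form Games with a Trembling Mediator: Characterization, Parameterized Algorithms, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal extensive-form correlated equilibrium (EFCE) may depend on threats that no player would carry out. We study optimization over *sequential EFCEs*. These are the sequential equilibria of a finite perfect-recall game extended by a mediator who observes nothing, may use any finite set of messages, and may tremble like any other player. We make three contributions. First, we show that their outcomes are exactly the outcomes of one face of the EFCE polytope, and that finitely many linear programs identify this face. Second, we compute an optimal outcome in time $O^*(b^{O(d)}(bd)^{O(k)})$ in timeable games with branching factor $b$, depth $d$, and information complexity $k$. In Bayesian games with observed actions, the factor $b^{O(d)}$ disappears. Third, we prove that the problem is EXPTIME-complete, already for two players and no chance moves. In that class an optimal EFCE can be found in polynomial time, so the gap between the two problems is unconditional.

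## 1 Introduction

In an *extensive-form correlated equilibrium* (EFCE) [12], a mediator samples a strategy profile and reveals each recommended move when it is due. Much is known about finding an EFCE that maximizes a linear objective. The problem is solvable in polynomial time for two players when there are no chance moves [12], or when chance is public [4]. In general it is NP-complete [12, 2]. Zhang, Farina, Celli, and Sandholm [13] treat the mediator as an explicit player who cannot carry information from one player to another. They obtain a linear program of size $O^*((bd)^k)$ for timeable games, where $k$ is a parameter they call the *information complexity*.

These algorithms impose no incentive constraints off the path of play. A mediator may therefore deter one player by recommending a punishment that a second player would refuse to carry out. Requiring obedience after a player's *own* deviations does not help, as it leaves the set of outcomes unchanged [14]. We ask what a mediator can achieve when play must be rational everywhere, and how hard the optimum is to compute.

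For a mediator who *hears reports* from the players, there is a classical description. Myerson [10] showed that sequential communication equilibria are the communication equilibria that avoid certain *codominated* actions. Sugaya and Wolitzky [11] proved the corresponding result for Kreps–Wilson equilibria [7]. This description fails for the EFCE mediator, who can never learn that a mistake has occurred (Section 2.3).

Earlier refinements for mediators who hear nothing are based on trembling-hand perfection. Dhillon and Mertens [3] showed that the revelation principle then fails, even in normal-form games; see also [8]. Marchesi and Gatti [9] define a perfect version of EFCE and study how to find one such equilibrium. We are not aware of an earlier characterization of the sequential outcomes, or of an algorithm that optimizes over them. Since the number of messages is unbounded, even decidability is not immediate.

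**Contributions and paper structure.** We use sequential equilibrium in the game where the mediator is a player. As in [10, 11], the mediator may tremble. Table 1 compares our results with those for EFCE.

- *Conceptual contributions.* Every finite perfect-recall game has a set of *credible* sequences such that the sequential EFCE outcomes are exactly the outcomes of EFCEs that play only credible sequences (Theorem 3.5). These outcomes thus form a polytope. It suffices for a message to name at most two actions: one to play, and one to tremble toward.

- *Algorithmic contributions.* An elimination procedure finds the credible sequences. We implement it in time $O^*(b^{O(d)}(bd)^{O(k)})$ in timeable games (Theorem 4.1). In Bayesian games with observed actions, a variant runs in time $O^*((bd)^{O(k)})$ (Theorem 4.2), which is polynomial for a fixed total number of types. The algorithms return an optimal outcome and a device that implements it. The play of a player who has stopped receiving recommendations, which happens only off the path, is shown to exist but is not computed.

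- *Complexity-theoretic contributions.* The problem is EXPTIME-complete, even for timeable two-player games without chance, and even if the optimum is promised to be $0$ or $1$ (Theorem 5.1). With three players, hardness also holds for a mediator who never trembles (Remark 5.4).

| | Two players, no chance | Timeable | Bayesian, observed actions | General |
|---|---|---|---|---|
| EFCE | polynomial [12] | $O^*((bd)^{O(k)})$ [13] | $O^*((bd)^{O(k)})$ [13] | NP-complete [12, 2] |
| Sequential EFCE (this paper) | EXPTIME-complete | $O^*(b^{O(d)}(bd)^{O(k)})$ | $O^*((bd)^{O(k)})$ | EXPTIME-complete |

*Table 1: Complexity of finding an optimal outcome. $O^*$ hides factors polynomial in the size of the game.*

## 2 Preliminaries

### 2.1 Extensive-Form Games

Let $\Gamma$ be a finite extensive-form game with perfect recall. It has nodes $\mathcal H$, leaves $\mathcal Z$, information sets (*infosets*) $\mathcal I$, action sets $A_I$, and utilities $u_i$. Chance probabilities are positive, and $p(h)$ is their product on the path to $h$. All input numbers are rational. The depth is $d$, and $b\ge2$ bounds every $|A_I|$.

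The *predecessors* of an infoset $I$ are the infosets at which its owner moved earlier. By perfect recall, $I$ determines its predecessors and the action *toward* $I$ at each of them. A *sequence* is a pair $Ia$ with $a\in A_I$. A pure profile $x$ chooses an action $x(I)$ at every infoset. It *plays* $Ia$ if $x(I)=a$ and it chooses the action toward $I$ at every predecessor. An *outcome* is a distribution on $\mathcal Z$. The goal is to maximize the expectation of a given objective $g:\mathcal Z\to\mathbb Q$.

The following notions are from [13]. A game is *timeable* if each infoset lies in one layer of the tree. Join two nodes of a layer if some infoset contains a descendant of each, counting a node as its own descendant. The connected components are the *public states*. The *last infosets* of a node are the most recent infosets of the players on the path up to and including that node. The *information complexity* $k$ is the largest number of distinct last infosets among the nodes of one public state.

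### 2.2 Correlation and Sequential Rationality

Write $u_i(h;x)$ for the expected utility of player $i$ when $x$ is played from node $h$. A *continuation* at $I$ is a pure strategy of its owner from $I$ onward. A distribution $\mu$ over pure profiles is an *EFCE* if, for every player $i$, every sequence $Ia$ of hers, and every continuation $y$ at $I$,

$$\sum_{x:\,x(I)=a}\mu(x)\sum_{h\in I:\ x\text{ reaches }h}p(h)\,\big[u_i(h;y,x_{-i})-u_i(h;x)\big]\le0. \tag{1}$$

A *device* is a finite set $M$ of states, each of which specifies a message for every infoset. In the extended game $\Gamma^M$, a mediator with constant utility secretly chooses a state. Then $\Gamma$ is played, and a player who arrives at $I$ reads the message for $I$. An infoset of $\Gamma^M$ thus consists of an infoset $I$ and the messages at $I$ and its predecessors.

**Definition 2.1.** A *sequential EFCE* of $\Gamma$ is a sequential equilibrium [7] of $\Gamma^M$ for some device $M$. That is, it is a limit of fully mixed strategies, of the mediator and the players, together with their Bayes beliefs. In the limit, each player's strategy must be optimal at each of her infosets.

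We will use the one-shot deviation principle [6]: such a limit is a sequential equilibrium if no player gains at any infoset by changing her action at that infoset alone.

### 2.3 Example of the Solution Concept

Player 1 either stays *out*, for payoffs $(1,2)$, or enters and then secretly chooses $L$ or $R$. After entry, Player 2 *yields* or *fights*. After $L$, these give $(2,1)$ and $(0,0)$ respectively. After $R$, they give $(-1,0)$ and $(-1,1)$.

The profile (out, fight) is an EFCE. Fighting is also not codominated: a mediator who hears reports can recommend it, and Player 2 can believe that Player 1 has reported playing $R$ by mistake.

Yet no sequential EFCE has Player 1 stay out. After entry she chooses $L$ whatever her messages are. Player 2's message is fixed in advance, so in every state $L$ is infinitely more likely than $R$. Hence Player 2 yields, and Player 1 enters.

## 3 Characterizing Sequential EFCEs via Scripts

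The example shows the basic difficulty. To make a player believe in a mistake, the mediator must plan the mistake in advance. It must also plan the far more likely play in which the mistake does not occur, and keep that play away from the player in question. We formalize such plans as *scripts*.

A *cue* at $I$ is a pair $(a,a')\in A_I^2$. It *allows* the actions $a$ and $a'$, and $a$ is its *intention*. If $a'=a$, the cue is *plain*. Otherwise it is a *slip cue*, and $a'$ is its *slip*.

**Definition 3.1.** Suppose cues are assigned to some infosets. An infoset is *open* if each of its predecessors has a cue that allows the action toward it. The assignment is a *partial script* if:

1. only open infosets have cues; and
2. of any two slip cues of the same player, one is at a predecessor of the other, and its slip is the action toward the other.

An open infoset without a cue is a *gap*. A *script* is a partial script without gaps.

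The *record* at a cued infoset $I$ lists $I$ and its predecessors together with their cues. A partial script *reaches a node* if no cue on the path disallows the action taken. It *reaches a record* $r$ if it reaches a node whose infoset has record $r$. A distribution over partial scripts reaches $r$ if some member of its support does.

A pure profile defines a script whose cues are all plain. We identify the records of this script with the sequences that the profile plays.

In the next definition, $B$ should be thought of as the records for which a supporting belief has yet to be found.

**Definition 3.2.** Let $B$ be a set of records. A partial script $\omega$ is *$B$-tight* if the following hold at every reached node $h$ whose record is in $B$.

- **(T1)** Every slip cue of $\omega$ belongs to that record or has its slip played on the path to $h$.
- **(T2)** No gap contains an ancestor or a descendant of $h$.

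Let $r$ be a record of player $i$ at $I$. A *deviation* at $r$ is either a continuation at $I$ or, if $r$ ends in a slip cue, the plan of playing that slip and following intentions afterward. Let $\Delta(\omega,h,\phi)$ be the expected gain of player $i$, starting at $h$, from using the deviation $\phi$ instead of her intentions while the others follow theirs. This is well defined whenever $h$ is reached and (T2) holds there.

**Definition 3.3.** Let $B\subseteq K$ be sets of records. A *witness for $B$ inside $K$* is a distribution $\nu$ over $B$-tight scripts whose records all lie in $K$. It must reach some record of $B$ and satisfy

$$\sum_\omega\nu(\omega)\sum_{\substack{h\text{ reached by }\omega\\ \text{with record }r}}p(h)\,\Delta(\omega,h,\phi)\le0 \tag{2}$$

for every $r\in B$ and every deviation $\phi$ at $r$. The set $K$ is *self-supporting* if every nonempty $B\subseteq K$ has a witness inside $K$.

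A *justification* of $K$ is a list $\nu_1,\dots,\nu_T$ that together reaches all of $K$, in which each $\nu_t$ is a witness inside $K$ for the set $B_t$ of records of $K$ not reached by $\nu_1,\dots,\nu_{t-1}$. A *partial justification* is defined in the same way, with partial scripts permitted.

**Lemma 3.4.** *A set of records is self-supporting if and only if it has a justification. There is a largest self-supporting set $K^*$.*

*Proof.* A self-supporting set can be justified greedily. Conversely, given a justification and a nonempty $B\subseteq K$, take the first $\nu_t$ that reaches $B$. Then $B\subseteq B_t$, so $\nu_t$ is a witness for $B$.

If $K\subseteq K'$ and $B\subseteq K'$, then a witness for $B\cap K$ inside $K$ is a witness for $B$ inside $K'$. Hence unions of self-supporting sets are self-supporting. ∎

We call a sequence *credible* if it belongs to $K^*$.

**Theorem 3.5.** *In every finite perfect-recall game, an outcome arises from a sequential EFCE if and only if it arises from an EFCE supported on profiles that play only credible sequences. Every such outcome is implemented by a device whose messages are cues or blanks, with all intentions obeyed.*

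The EFCEs in the theorem form a face of the EFCE polytope. In particular, an optimal sequential EFCE always exists. The theorem follows from Lemma 3.4 and the next two lemmas.

### 3.1 From Equilibria to Witnesses

**Lemma 3.6.** *For every sequential EFCE, there are a self-supporting set $K$ and an EFCE with the same outcome that plays only sequences in $K$.*

*Proof.* Let $(\mu_t,\beta_t)\to(\mu,\beta)$ be the fully mixed strategies of the mediator and the players. Write $\beta(a\mid m,I)$ for the probability of $a$ at $I$ in state $m$.

Consider triples $\theta=(m,x,D)$, where $x$ is a pure profile and $D$ is a set of sequences $Ia'$ with $\beta(a'\mid m,I)=0$. Give the cue $(x(I),a')$ to $I$ for each $Ia'\in D$, and give the plain cue for $x(I)$ to every other open infoset. We keep the triple if this defines a script $\omega_\theta$ and the weight

$$W_t(\theta)=\mu_t(m)\prod_{I}\beta(x(I)\mid m,I)\prod_{Ia'\in D}\beta_t(a'\mid m,I)$$

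is positive. Let $K$ be the set of records of these scripts.

Draw $m\sim\mu$, and then draw the actions $x(I)\sim\beta(\cdot\mid m,I)$ independently. The law of $x$ has the equilibrium outcome and plays only sequences in $K$. It satisfies (1), because a player in $\Gamma^M$ can draw her own recommendations from $\beta$ and then carry out the deviation in (1).

It remains to find a witness for a nonempty $B\subseteq K$. First, some triple reaches $B$. Indeed, start from a triple having a record in $B$, and choose a node $h$ of that infoset. Let the other players intend their actions on the path to $h$ when these have positive $\beta$-probability, slip to them otherwise, and slip nowhere else.

Let $Z_t>0$ be the total weight of the triples that reach $B$. Along a subsequence, their normalized weights $W_t(\theta)/Z_t$ converge to a distribution $\nu$. We show that $\nu$ is a witness.

*Tightness.* Suppose $\theta$ reaches a node $h$ with record in $B$, and some slip cue violates (T1) there. By condition 2 of Definition 3.1, the last slip cue of the same player also violates (T1). Delete it from $D$. The new triple still reaches $h$ with the same record, and its weight is larger by a factor tending to infinity. So $W_t(\theta)=o(Z_t)$ and $\nu(\theta)=0$.

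*Incentives.* Fix a record $r\in B$ of player $i$ at $I$, with last intention $a$, and a deviation $\phi$. For a state $m$ and $h\in I$, let $\Theta(m,h)$ contain the triples with state $m$ that reach $h$ with record $r$ and satisfy (T1) at $h$.

This set is nonempty exactly when the intentions in $r$ have positive $\beta$-probability and its slips have zero $\beta$-probability. That condition depends only on the messages $\kappa$ that player $i$ has read by $I$. In every triple of $\Theta(m,h)$, the set $D$ consists of the slips of $r$ and the other players' zero-probability actions on the path to $h$. The profile $x$ agrees with the intentions of $r$ and with the other players' remaining path actions. It is otherwise unrestricted.

Since $\beta_t/\beta\to1$ on actions of positive probability, summing over $x$ gives

$$\sum_{\theta\in\Theta(m,h)}W_t(\theta)\,p(h)=(1+o(1))\,c_t(\kappa)\,\pi_t(m,h\mid\kappa).$$

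Here $\pi_t$ is the Bayes belief at the infoset $(I,\kappa)$, and $c_t(\kappa)\ge0$ depends on $(m,h)$ only through $\kappa$. Summing over $m$ and $h$ shows that $\sum_\kappa c_t(\kappa)=O(Z_t)$.

Within $\Theta(m,h)$, the actions strictly below $h$ are independent draws from $\beta$. So the weighted mean of $\Delta(\omega_\theta,h,\phi)$ is the gain at $(m,h)$ in $\Gamma^M$ from using $\phi$ instead of playing $a$ and then $\beta$. For a slip deviation, $\phi$ here means playing the slip and then $\beta$.

Since $a$ has positive probability at $(I,\kappa)$, playing $a$ and then $\beta$ is optimal there. The mean gain under $\pi_t$ is therefore at most $o(1)$. Now sum over $\kappa$ and divide by $Z_t$. The terms that violate (T1) vanish in the limit, and we obtain (2). ∎

### 3.2 From Witnesses to Equilibria

We stack the witnesses in decreasing order of likelihood. The use of layered mediator trembles follows Myerson [10]. Using messages to control the players' trembles appears in [3, 11].

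**Lemma 3.7.** *Let $K$ have a partial justification $\nu_1,\dots,\nu_T$, and let $\mu$ be an EFCE that plays only sequences in $K$. Then some sequential EFCE has the outcome of $\mu$, uses only cues and blanks as messages, and has all intentions obeyed.*

*Proof.* Put $\nu_0=\mu$. The states are the pairs $(t,\omega)$ with $\nu_t(\omega)>0$. The message at $I$ is the cue of $\omega$, or a blank if there is none. Let $|\omega|$ be the number of slip cues, and let $L=|\mathcal I|+1$. For small $\eta>0$, define fully mixed strategies as follows.

- The mediator chooses $(t,\omega)$ with probability proportional to $\nu_t(\omega)\,\eta^{tL-|\omega|}$.
- A player who reads a cue plays its slip, if any, with probability $\eta$. She plays each disallowed action with probability $\eta^{(T+1)L}$, and otherwise plays the intention.
- Each infoset of $\Gamma^M$ with a blank message is run by an agent who has its owner's utility and must give every action probability at least $\eta$. These agents play a Nash equilibrium, with the strategies above held fixed.

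Let $\eta\to0$ along a sequence on which strategies and beliefs converge. The limit outcome is that of $\mu$. Each agent puts probability above $\eta$ only on conditionally optimal actions. Hence, in the limit, no one-shot deviation is profitable at a blank.

Every other infoset of a player corresponds to a record $r\in K$ at some $I$. Let $s\ge0$ be the first index such that $\nu_s$ reaches $r$. Let $q$ count the slip cues of $r$ whose slips are not played before $I$.

Suppose $\omega$ is in the support of $\nu_s$ and reaches $h\in I$ with record $r$. Either $s=0$, so that $\omega$ has no slips or gaps, or $r\in B_s$ and $\omega$ is $B_s$-tight. In both cases the path to $h$ meets no blank and plays exactly $|\omega|-q$ slips. The node $(s,\omega,h)$ thus has probability

$$(1+o(1))\,\nu_s(\omega)\,p(h)\,\eta^{sL-q}.$$

Nodes with $t>s$ have probability $O(\eta^{sL+1})$. Nodes that their script does not reach have probability $O(\eta^{(T+1)L})$. So the limit belief at $r$ is proportional to $\nu_s(\omega)p(h)$ on the reached nodes.

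By (T2), the other players follow intentions from these nodes onward. If the mover plays her intention or her slip, she also follows intentions afterward. If she plays any other action, she reads only blanks afterward, so her play is a mixture of continuations that depends only on $r$. Inequality (2), or (1) when $s=0$, shows that no such change is profitable. The one-shot deviation principle completes the proof. ∎

### 3.3 Optimal Correlation via Elimination

**Algorithm 1: Optimal sequential EFCE outcome**

1. Set $K$ to the set of all records.
2. Set $B\gets K$. While $B$ has a witness inside $K$, find one and delete from $B$ all records that it reaches.
3. If $B\ne\emptyset$, set $K\gets K\setminus B$ and return to step 2.
4. Maximize $g$ over the EFCEs that play only sequences in $K$.

The algorithm maintains $K\supseteq K^*$. Indeed, if the set $B$ in step 3 met $K^*$, then a witness for $B\cap K^*$ inside $K^*$ would be a witness for $B$ inside $K$. At step 4 the set $K$ has a justification, so $K=K^*$. By Theorem 3.5, the algorithm is correct.

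Each search for a witness is a linear program, and the number of searches is at most quadratic in the number of records. The numbers of records, scripts, and deviations are at most exponential in the size of the game. This gives the following.

**Corollary 3.8.** *An optimal sequential EFCE outcome can be computed in exponential time.*

By linear programming duality, $B$ has no witness inside $K$ exactly when some nonnegative weighting of the deviations has positive gain in every $B$-tight script that has its records in $K$ and reaches $B$. This is the counterpart of Myerson's codomination. The new ingredient is (T1), which expresses that the mediator cannot see whether a slip took place.

## 4 Algorithms Parameterized by Information Complexity

**Theorem 4.1.** *In timeable games, an optimal sequential EFCE outcome can be computed in time $O^*(b^{O(d)}(bd)^{O(k)})$.*

When $b^d$ is polynomial in the size of the game, as it is for balanced trees, this is polynomial for fixed $k$.

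We can remove the factor $b^{O(d)}$ in *Bayesian games with observed actions*. In such a game, chance first draws a possibly correlated profile of types, and each player learns her own. Play then proceeds in stages, whose order of moves is determined by the public history. In each stage, some players move once each without seeing one another's moves, chance may move, and all these moves are then announced. An infoset is thus a pair consisting of a type and a public history. These games are timeable, and $k$ is at most the total number of types.

**Theorem 4.2.** *In Bayesian games with observed actions, an optimal sequential EFCE outcome can be computed in time $O^*((bd)^{O(k)})$.*

For Theorem 4.2 we must compress records. The *summary* of a record consists of its last cue and its last slip cue, if any, each with its infoset. There are polynomially many summaries. A record without slips is determined by its summary.

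For sets $K$ and $B$ of summaries, define witnesses as before, with two changes. A record counts as belonging to $K$ or $B$ when its summary does, and (2) is summed over the records with a common summary. Lemma 3.4 and its use in Section 3.3 carry over verbatim. So Algorithm 1, run on summaries, finds the largest self-supporting set $\widehat K$ of summaries.

### 4.1 Solving the Linear Programs

**Lemma 4.3.** *In a timeable game, each linear program of Algorithm 1 can be solved in time $O^*(b^{O(d)}(bd)^{O(k)})$ for records, and in time $O^*((bd)^{O(k)})$ for summaries.*

*Proof.* Map each $B$-tight script with records in $K$ to a vector. One coordinate is the total $p$-weight of its reached nodes with records in $B$. For each $r\in B$, at an infoset $I$ of player $i$, there are three further kinds of coordinates:

- her $p$-weighted utility, over the nodes reached with $r$, from following intentions;
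- the same quantity for the slip deviation, if there is one;
- for each leaf $z$ below a node $h\in I$, the number $p(z)u_i(z)$ if $h$ is reached with $r$ and the others intend all their actions from $h$ to $z$, and zero otherwise.

The constraints (2) are linear in the average vector, and backward induction separates them. A witness exists if and only if the first coordinate can be made positive subject to them. By the equivalence of optimization and separation for rational polyhedra [5], it suffices to maximize linear functions over the script vectors. The same equivalence expresses a solution as a mixture of few scripts.

By (T1), we need only consider scripts whose slip cues lie on one path. For records, enumerate each player's record at her last slip cue. There are at most $|\mathcal H|\,b^{2d}$ joint choices. For summaries, enumerate only each player's last slip cue. At most $k$ players move on any path, so there are at most $|\mathcal H|(db^2+1)^k$ joint choices. Either kind of choice restricts the cue at each infoset separately. Once it is fixed, the truth of (T1) at $h$ depends only on $h$.

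Define the *status* of $I$ as the summary at the last cued infoset among $I$ and its predecessors. It takes $(bd)^{O(1)}$ values. It is determined by the status of the immediate predecessor and the cue at $I$.

The statuses of a node's last infosets determine whether the node is reached, and with which summary. In the case of records, the enumerated choice then determines the record. So tightness and membership in $K$ are conditions on these statuses.

The coordinates are likewise sums of terms, each determined by the statuses at one node. To see this for a leaf $z$ below $h\in I$, recall that (T1) forbids slip cues strictly below a reached node with record in $B$. Below such a node, allowed actions and intended actions coincide. Also, player $i$'s status at $z$ reveals her summary at $I$, since the cue at $I$ is either her last slip cue or the plain cue toward $z$.

We can now use dynamic programming over public states, as in the correlation DAG of [13]. Public states form a tree, and each infoset lies in exactly one of them. A last infoset of a public state is either inherited from the parent state or lies in the state itself. In the second case, its immediate predecessor, if any, is a last infoset of the parent state. It therefore suffices to keep the statuses of at most $k$ infosets and to enumerate at most $k$ new cues at each step. This takes time $O^*((bd)^{O(k)})$.

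Step 4 is the case without slips, with one more coordinate for $g$. ∎

There are at most $|\mathcal I|\,b^{2d}$ records, so Theorem 4.1 follows.

### 4.2 Observed Actions

Summing (2) over records ignores what a player learns from her earlier slip cues. We show that, with observed actions, those cues can be made uninformative.

*Proof of Theorem 4.2.* The running time follows from Lemma 4.3. Summing inequalities shows that the summaries of $K^*$ form a self-supporting set. So $\widehat K$ contains every credible sequence. By Theorem 3.5 and Lemma 3.7, it remains to give a partial justification of a set of records that contains all sequences in $\widehat K$. Let $\nu_1,\dots,\nu_T$ be a justification of $\widehat K$, with sets $B_t$.

*Representatives.* We choose one representative record for each summary in $\widehat K$. A record without slips represents itself.

Consider a summary that ends in a slip cue $c$, and let $\nu_{t(c)}$ be the first witness to reach it. Pick a record $r$ with this summary that $\nu_{t(c)}$ reaches. Its proper prefixes are reached before $c$ is read. By (T1), their summaries were first reached at indices smaller than $t(c)$.

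Define $\operatorname{rep}(c)$ by induction on $t(c)$. If $r$ has no earlier slip cue, it is $r$. Otherwise, let $c'$ be the previous slip cue of $r$, and replace the part of $r$ ending at $c'$ by $\operatorname{rep}(c')$. Any other summary with last slip cue $c$ is represented by $\operatorname{rep}(c)$ followed by plain cues. By induction, each proper prefix of $\operatorname{rep}(c)$ is the representative of a summary first reached before $t(c)$.

*Changing the scripts.* From each $\nu_t$, discard the scripts that do not reach $B_t$, and renormalize. Keep scripts without slips unchanged. In any other script $\omega$, all slip cues lie on one reached path. Let $P$ be the public history of the latest one. Make two changes.

1. For each player with a last slip cue $c$, overwrite the cues at its predecessors by those of $\operatorname{rep}(c)$. Note that $t(c)\le t$.
2. Delete all cues at public histories that are neither prefixes nor extensions of $P$.

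At an overwritten infoset, both the old and the new cue allow the action recorded in $P$. So the result is a partial script, and its gaps lie only at public histories incomparable with $P$. All its records are representatives. Except at overwritten infosets, their summaries are unchanged.

At $P$ and its extensions, the same nodes are reached as before. At a proper prefix of $P$, the same infosets are reached as before, because this depends only on the moves of earlier stages.

By (T1), $\omega$ reached no summary of $B_t$ at a proper prefix of $P$. The overwritten records also have summaries outside $B_t$. Hence the new partial script reaches $B_t$ at exactly the same nodes as $\omega$, with the same summaries and the same gains $\Delta$.

At these nodes (T2) holds by the location of the gaps. Condition (T1) holds because each player's last slip cue is unchanged, and her earlier slips are played on every path to it.

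Each summary now has only one record, so the summed inequalities become (2) itself. The changed witnesses form a partial justification of the set of representatives. ∎

## 5 Hardness in Two-Player Games without Chance

**Theorem 5.1.** *It is EXPTIME-complete to decide whether some sequential EFCE has objective value at least a given threshold. For timeable two-player games without chance moves, it is EXPTIME-hard to distinguish:*

1. *optimal value $1$ from optimal value $0$, for an objective with values in $\{0,1\}$;*
2. *optimal social welfare at least $R$ from at most $1$, for any fixed integer $R\ge2$.*

By the time hierarchy theorem, these problems have no polynomial-time algorithm. Membership is Corollary 3.8. The rest of this section proves hardness.

Intuitively, a player who makes $N$ mistakes in a row remembers the $N$ actions she intended. These spell a configuration of a Turing machine. Each intended action is also reached by the script, and so by (T1) it may lead only to records of the opponent that were justified earlier. We use this to make the justification of a configuration depend on that of its successors.

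### 5.1 Encoding Alternating Computations

EXPTIME equals alternating polynomial space [1], so we may start from the following problem. Configurations are strings of length $N$ over a fixed alphabet. There are four successor maps $\operatorname{next}_{e,f}$, for $e,f\in\{0,1\}$. Symbol $j$ of a successor is determined by the *window* of symbols at positions $j-1,j,j+1$, with end markers at the boundary.

A designated final configuration is its own successor and is *accepting*. Inductively, a configuration $\gamma$ is accepting if for each $e$ there is an $f$ such that $\operatorname{next}_{e,f}(\gamma)$ is accepting. It is EXPTIME-hard to decide whether a given initial configuration is accepting.

We define a constant number of *kinds*, each with a phase in $\mathbb Z_4$. Player 1 owns the even phases and Player 2 the odd ones. For each phase $q$ and bits $e,f$, there are two kinds, $(q,e,f,\text{inner})$ and $(q,e,f,\text{final})$. There are also two *root* kinds, of phases $0$ and $1$.

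For a non-final kind $\ell$ of phase $q$, let $C_e(\ell)$ consist of the four kinds $(q+1,e,\cdot,\cdot)$. The members of $C_0(\ell)\cup C_1(\ell)$ are the *children* of $\ell$, and $\ell$ is a *parent* of each. Final kinds have no children, roots have no parents, and no two kinds are children of each other.

A *letter* of kind $\ell$ at position $j$ is a triple $(\ell,j,\alpha)$, where $\alpha$ is a window at $j$. For final kinds we admit only the windows of the final configuration. For roots we admit only those of the initial configuration. A *word* $w=(w_1,\dots,w_N)$ of kind $\ell$ has one letter at each position.

A letter of a child $(q+1,e,f,\cdot)$ of $\ell$ *conflicts* with $(\ell,j,\alpha)$ if its window covers position $j$ and differs there from the symbol that $\operatorname{next}_{e,f}$ computes from $\alpha$.

Words of final kinds are *derivable*. Inductively, a word $w$ of another kind $\ell$ is derivable if, for each $e$, some derivable word of a kind in $C_e(\ell)$ has no conflict with $w$.

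If $w$ lists the windows of $\gamma$, then the only possible conflict-free word of a child lists the windows of $\operatorname{next}_{e,f}(\gamma)$. By induction in each direction, $w$ is derivable exactly when $\gamma$ is accepting. Thus both root words are derivable in a yes-instance, and neither is in a no-instance.

### 5.2 The Game

The game has five rounds, and in each round Player 1 moves before Player 2. A player learns only the name of the infoset at which she is called.

1. **Openings.** Each player chooses *idle*, a kind that she owns, or a *probe* $(\ell,\lambda)$. In a probe, $\ell$ is a kind of the opponent and $\lambda$ is a letter of a parent of $\ell$. Player 2 has two more openings, *out* and *in*.

2. **Ladders.** A player who opened with $\ell$ visits infosets $(\ell,1),\dots,(\ell,N)$ in turn. At $(\ell,j)$ she either *exits* with a letter of kind $\ell$ at position $j$, which ends her moves, or *descends*. After $N$ descents she is *at the bottom*.

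3. **Claims.** A player at the bottom of $\ell$ is called at $\mathsf A_\ell$, unless her opponent exited from a child of $\ell$. She may *accept*, *bet* on $e\in\{0,1\}$, or *challenge* with any letter of kind $\ell$.

4. **Tests.** Let $\lambda$ be a letter of a parent of $\ell$. A player who accepted at $\mathsf A_\ell$ is called at $\mathsf T_{\ell,\lambda}$ if her opponent exited with $\lambda$, challenged with $\lambda$, or opened with the probe $(\ell,\lambda)$. She may *hold* or *fold*.

5. **Threats.** A player who opened with the probe $(\ell,\lambda)$ is called at $\mathsf U_{\ell,\lambda}$ in four cases: her opponent folded, exited from $\ell$ with a letter conflicting with $\lambda$, is at the bottom of a root, or opened with *in*. She may *punish* or *forgive*.

A player's utility is the sum of the following terms over her moves. Unlisted moves give $0$.

| Move | Payoff to the mover |
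|---|---|
| descend | $-2$ |
| accept at $\mathsf A_\ell$ | $0$ if $\ell$ is final or the opponent accepts in a child of $\ell$; else $-1$ |
| bet on $e$ at $\mathsf A_\ell$ | $1$ if the opponent's opening is in $C_e(\ell)$; else $-1$ |
| challenge | $1$ if the opponent folds; else $0$ |
| hold | $-1$ |
| fold | $-1$ if the opponent punishes; else $0$ |
| punish | $0$ if the opponent accepted in a root; else $-1$ |
| *in* | $1$ if Player 1 forgives; else $0$ |
| probe by Player 1 | $R$ if Player 2 opens with *out*; else $0$ |

The use of fair bets to force both values of a bit is similar to a gadget of Cheval et al. [2].

The game has polynomial size and perfect recall. It becomes timeable after padding with one-action dummy nodes, which belong to no player and involve no randomness.

The *target* is the event that Player 1 probes and Player 2 chooses *out*. Let $g$ be its indicator. Social welfare is $R$ on the target and at most $1$ elsewhere. Theorem 5.1 therefore follows from the next two lemmas. In their proofs, payoffs are measured net of costs already incurred.

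### 5.3 Analysis

**Lemma 5.2.** *If neither root word is derivable, the target has probability $0$ in every sequential EFCE.*

*Proof.* Descending costs $2$, and later moves earn at most $1$. So if a record intends to descend, exiting gains at least $1$ at every node, and the record is not in $K^*$. Hence, in a script with records in $K^*$, a player at the bottom has ladder cues $(w_j,\text{descend})$ for $j=1,\dots,N$. We call $w$ *her word*.

Let $B$ consist of the records in $K^*$ whose last cue intends:

- **(a)** to accept, where the player's word is not derivable;
- **(b)** to punish; or
- **(c)** to hold at $\mathsf T_{\ell,\lambda}$, where a letter of the player's word conflicts with $\lambda$.

Suppose $B$ is nonempty, and let $\nu$ be a witness for $B$ inside $K^*$. We show that $\nu$ reaches no record of $B$, which is a contradiction.

*Form (a).* Suppose $\nu$ reaches such a record, with word $w$ of kind $\ell$. Then $\ell$ is not final. At every node, accepting yields at most $0$ and each challenge yields at least $0$. By (2), all these payoffs equal $0$ in every script and at every node where the record is reached.

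Fix such a script and node. The opponent accepts in a child $\ell'$ of $\ell$, with some word $v$. She also intends to hold at $\mathsf T_{\ell',\lambda}$ for every letter $\lambda$ of kind $\ell$.

Her acceptance is intended. This is clear if she moves second. If she moved first and accepted by a slip, her intention would lead to another reached node of $\mathsf A_\ell$, where (T1) fails.

Now let the player with word $w$ exit with $w_j$ instead of reaching the bottom. The script allows this play. It reaches the opponent's records at $\mathsf A_{\ell'}$ and $\mathsf T_{\ell',w_j}$ without using the exiting player's $j$th slip. By (T1), neither record is in $B$. As $j$ was arbitrary, $v$ is derivable and has no conflict with $w$.

Finally, neither bet is profitable, so children from both $C_0(\ell)$ and $C_1(\ell)$ occur under $\nu$. Thus $w$ is derivable, contrary to assumption.

*Form (b).* Suppose $\nu$ reaches such a record. Forgiving yields $0$, so by (2) the opponent has accepted in a root at every node where the record is reached. If she did so by a slip, her intention would lead to another reached node of the same infoset, where (T1) fails. So she intends to accept, and $\nu$ reaches a record of form (a). This has been excluded.

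*Form (c).* Suppose $\nu$ reaches such a record. Folding is strictly better than holding unless it is punished, and is never worse. By (2), the opponent has opened with the probe $(\ell,\lambda)$ and intends to punish. The conflicting exit is allowed and leads to $\mathsf U_{\ell,\lambda}$. So $\nu$ reaches a record of form (b), which has also been excluded.

Hence $B$ is empty, and punishing is never credible. In an EFCE that plays only credible sequences, Player 1 forgives after every probe. If the target had positive probability, Player 2 would gain by choosing *in* when recommended *out*. Theorem 3.5 completes the proof. ∎

**Lemma 5.3.** *If both root words are derivable, the target has probability $1$ in some sequential EFCE.*

*Proof.* A script consists of one *plan* for each player. We use the following plans, in which all cues are plain except the stated slips.

- A *simple plan* chooses an opening other than a kind, and punishes if that opening is a probe.
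- A *ladder plan of depth $j$*, for $0\le j\le N$, opens with a kind and has cues $(w_1,\text{descend}),\dots,(w_j,\text{descend})$ for arbitrary letters. It then exits if $j<N$, and challenges if $j=N$.
- For a derivable word $w$, the plan $[w]$ opens with its kind and has cues $(w_j,\text{descend})$ for all $j$. It then accepts, and holds at every test.

Let $K$ be the set of records of these plans. We justify $K$ by the following witnesses, skipping any that reach no new record. We will check (T1) and (2) only at new records, as the definition requires.

*Step 1: openings and ladders.* Use idle against idle. Then use each simple plan against idle, and each ladder plan against idle in order of increasing depth. Every new record that is reached contains all slip cues of its script. Against idle, the intentions yield $0$ and no deviation yields more.

*Step 2: derivations.* Process the derivable words in an order in which they can be derived. Let $w$ be the next one, of kind $\ell$. We first justify its accepting record.

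If $\ell$ is final, use $[w]$ against idle. Accepting yields $0$ and is optimal.

Otherwise, let $v^0$ and $v^1$ be the earlier words from which $w$ is derived. Use $[w]$ against $[v^0]$ and $[w]$ against $[v^1]$ with equal probability. Beyond the records of Step 1, the opponent's reached records are her accepting record and her holding records at the letters $w_j$. These have already been justified, the latter because $v^e$ has no conflict with $w$.

The player with word $w$ is never tested in these scripts. She is called at $\mathsf A_\ell$ only when both players are at the bottom, so (T1) holds. Accepting yields $0$, every challenge yields $0$, and each bet has mean $0$. So (2) holds.

Next, for each letter $\lambda$ of a parent of $\ell$ that conflicts with no letter of $w$, use $[w]$ against the probe $(\ell,\lambda)$. This script does not reach $\mathsf U_{\ell,\lambda}$. Its only new reached record is at $\mathsf T_{\ell,\lambda}$, and it contains all slip cues. Holding and folding both yield $-1$ there.

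*Step 3: threats.* For each root word $w$, use $[w]$ against each probe of the opponent. The punishing record is reached only when all slips have been played and the root has accepted. Punishing and forgiving then both yield $0$.

*Step 4: remaining tests.* For each remaining holding record, use $[w]$ against the corresponding probe. The punishing record may now be reached, but it is no longer new. The check from Step 2 applies.

So $K\subseteq K^*$. Consider the pure profile in which Player 1 probes and punishes, and Player 2 chooses *out*. Player 1 receives her maximum payoff $R$, and Player 2 cannot obtain more than $0$. This profile is a Nash equilibrium, hence an EFCE, and it plays only credible sequences. Theorem 3.5 completes the proof. ∎

**Remark 5.4.** With three players, hardness does not depend on mediator trembles. Add a player with utility $0$, who moves first and either ends the game or lets it proceed. The proof of Lemma 5.2 is unchanged.

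In a yes-instance, take the device of Lemma 3.7. Give it a fixed full-support distribution, with mass $1-\delta$ on the state $(0,x)$, where $x$ is the profile above. Tell the new player the state. She proceeds in that state and stops in all others. Choose her trembles so that, conditional on proceeding, the state has the distribution used in Lemma 3.7. This gives a sequential equilibrium in which the target has probability $1-\delta$ and the mediator never trembles.

## 6 Conclusions and Future Research

When the mediator may tremble, sequential rationality changes the optimal EFCE problem only by forbidding certain sequences. Finding those sequences is EXPTIME-hard for two players without chance, where optimal EFCE is easy. Optimal outcomes can nevertheless be computed in polynomial time for bounded information complexity, provided the game is timeable with a balanced tree or is a Bayesian game with observed actions. The following questions remain open.

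1. Can the factor $b^{O(d)}$ in Theorem 4.1 be removed for all timeable games?
2. What is the complexity for two players when the mediator may not tremble? Our characterization and our two-player reduction both use mediator trembles.
3. Can the play after blank messages be computed within the bounds of Section 4?
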